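# A sharp bandwidth limit for exact stimulus reconstruction from a leaky integrate-and-fire neuron with two-state noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power spectrum and susceptibility of a noisy neuron determine how well a linear filter recovers a weak stimulus from its spikes. Droste and Lindner calculated both for a leaky integrate-and-fire neuron with dichotomous noise. Here, we determine how much better an arbitrary decoder can do. We assume a positive refractory period, spontaneous firing in the upper noise state only, no further noise, exactly known spike times, and a Gaussian stimulus with a flat spectrum up to a cutoff $f_c$. At any nonzero stimulus amplitude, one infinitely long spike train determines the stimulus exactly if the rate of reset-to-threshold passages without a noise switch exceeds $2f_c$. If this rate is below $2f_c$, the minimal mean-square error is positive. For $N$ neurons with independent noises, the minimal normalized error tends to $\max\{0,1-N\rho_0/2f_c\}$ as the amplitude tends to zero, whereas linear-response theory predicts $1$. The constant $2\rho_0$ is the amplitude of the fundamental of the undamped oscillation in the spontaneous power spectrum.

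## I. Introduction

A standard way to assess a neural code is to estimate a time-dependent stimulus from the spikes it evokes [1,2]. For a weak stimulus, the error of the best linear estimate follows from the spontaneous power spectrum and the susceptibility, as does a lower bound on the information rate [2,3]. How much a linear readout misses is harder to say. The gap has been studied by simulation [4], and improved bounds exist for spike counts [5].

For deterministic encoders, much more is known. Band-limited signals can be recovered exactly from sufficiently dense event times [6], in particular from the spikes of perfect and leaky integrate-and-fire (LIF) neurons [7–9]. For random thresholds [10] or quantized intervals [8,11], reconstruction methods and error estimates are available. Exact recovery in spite of noise is known when the noise occupies a small enough set of times [12], and sharp thresholds are known for linear measurements of variables whose distribution has a discrete part [13]. These results do not cover a neuron whose noise is always present and takes part in selecting the sampling times.

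For an LIF neuron driven by a dichotomous Markov process, Droste and Lindner obtained the power spectrum and susceptibility exactly [14]. Both oscillate up to arbitrarily high frequencies. They traced the oscillation of the spectrum, seen earlier for the perfect integrator [15], to passages from reset to threshold during which the noise does not switch. Their simulations also show that a broadband Gaussian stimulus damps the oscillation.

In this work, we find out how far the linear reconstruction implied by their formulas can be improved. We use their model, with a positive refractory period, and their flat band-limited Gaussian stimulus. We show that the switch-free passages act as noiseless samples, although the observer is not told which passages they are. A matching lower bound shows that the other passages cannot extend the exactly recoverable bandwidth.

Section II introduces the model. In Sec. III we prove exact reconstruction from one neuron below a critical bandwidth, adapting an entropy argument from ergodic theory [16] of a kind that has been used in nonlinear filtering [17]. Section IV gives the lower bound, which uses the Kac–Rice idea of counting all threshold crossings [18]. In Sec. V we calculate the optimal error for weak stimuli, and Sec. VI discusses the scope of the results.

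## II. Model and quiet windows

In units of the membrane time constant, the voltage obeys

$$\dot v=\mu-v+\varepsilon s(t)+\eta(t). \tag{1}$$

On reaching $v_T$, the neuron fires and is held at $v_R<v_T$ for a time $\tau_{\rm ref}$. The noise $\eta=\pm\sigma$ leaves its two states at rates $k_\pm>0$, and $P_{i|j}(\tau)$ denotes its transition probabilities. We assume throughout that

$$\mu-\sigma<v_T<\mu+\sigma,\qquad \tau_{\rm ref}>0 . \tag{2}$$

The stimulus is independent of the noise. It is stationary and Gaussian, with zero mean, unit variance and a flat spectrum on $[-f_c,f_c]$. With the Nyquist rate $W=2f_c$,

$$s(t)=\sum_{j\in\mathbb Z}\xi_j\,{\rm sinc}(Wt-j),\qquad {\rm sinc}\,x=\frac{\sin\pi x}{\pi x}, \tag{3}$$

where the $\xi_j=s(j/W)$ are independent standard normal variables. Since $s$ is unbounded, a stimulated neuron can fire in either noise state.

Let $X$ denote the spike trains of $N$ neurons with the same parameters, the same stimulus and independent noises. The smallest error that any decoder can attain in the stationary state is

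$$\mathcal E_N(\varepsilon)=\mathbb E\big(s(0)-\mathbb E[s(0)\mid X]\big)^2 . \tag{4}$$

A *window* $[a,b]$ extends from the end of a refractory period to the next spike. Integrating Eq. (1) over a window gives

$$v_Te^{b}=v_Re^{a}+\int_a^b e^{t}\,[\mu+\eta(t)+\varepsilon s(t)]\,dt . \tag{5}$$

We call the window *quiet* if $\eta$ is constant on it, and write $\rho(\varepsilon)$ for the mean number of quiet windows per neuron and unit time. The two possible slopes at threshold are

$$u_\pm(t)=\mu\pm\sigma-v_T+\varepsilon s(t).$$

We will also use a *started* neuron, which is released from $v_R$ in the plus state at an independent time, uniform in $[0,1]$. In Appendix A we construct the stationary process, which is Markovian given $s$, and prove three properties.

- **(P1)** Quiet windows almost surely have density $\rho(\varepsilon)$ on both half-lines.
- **(P2)** The joint law of $s$ and the path of the started neuron after time $t$ approaches the stationary one in total variation as $t\to\infty$. The spike times of the started neuron have no atoms. Almost surely, no window begins or ends at a switch, and the spike times vary continuously under small changes of $\varepsilon$ and of the individual reset values.
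- **(P3)** The stationary process can be coupled to an unstimulated one that is independent of $s$, so that the following holds on every bounded interval as $\varepsilon\to0$. The noise paths agree with probability tending to one, and the spike times converge in probability.

Without a stimulus, quiet windows occur only in the plus state. They have length $T$, and all other windows are longer. By (P3),

$$\lim_{\varepsilon\to0}\rho(\varepsilon)=\rho_0:=r_0p,\qquad p=P_{+|+}(\tau_{\rm ref})\,e^{-k_+T},\qquad T=\ln\frac{\mu+\sigma-v_R}{\mu+\sigma-v_T}, \tag{6}$$

where $r_0$ is the spontaneous firing rate. The high-frequency spectrum of Ref. [14] can be expanded as

$$S(f\gg1)=r_0+2r_0\sum_{n\ge1}p^n\cos\big[2\pi nf(T+\tau_{\rm ref})\big], \tag{7}$$

so its fundamental has amplitude $2\rho_0$.

Finally, we need a bound on zeros. Almost every path of $s$ is an entire function $g$ with

$$|g(z)|\le C_g(1+|z|)^{3/2}e^{\pi W|{\rm Im}\,z|} \tag{8}$$

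(Appendix A). The Cartwright–Levinson theorem [19] applies to any entire $g\not\equiv0$ of exponential type at most $\pi W$ with $\int\ln^+|g(t)|\,(1+t^2)^{-1}dt<\infty$. It implies that $g$ has at most $(W+o(1))L$ zeros in each of $[0,L]$ and $[-L,0]$. Hence:

- **(Z)** An entire function satisfying Eq. (8) vanishes identically if its zeros have lower density greater than $W$ on a real half-line.

## III. Exact reconstruction

Let $N=1$, $\varepsilon>0$ and $\rho(\varepsilon)>W$. We first give the observer additional information and then show that it is not needed.

Label each spike $+$ or $-$ if it ends a quiet window in that state, and $*$ otherwise. Let $X_n$ list the spike times in $(n-1,n]$, measured from $n$, and let $\ell_n$ list their labels. The sequence $Y_n=(X_n,\ell_n)$ is stationary. Because $\tau_{\rm ref}>0$, each $\ell_n$ takes at most $e^h$ values for some finite $h$. We write $X_1^n=(X_1,\dots,X_n)$, and likewise for other blocks.

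*The labelled past determines $s$.* Take two conditionally independent copies of $s$ given $Y_{\le0}$. Both satisfy Eq. (5), with the same $\eta$, on every quiet window in the past. Their difference $g$ therefore obeys $\int_a^be^tg(t)\,dt=0$ and has a zero inside each such window. By (P1) and (Z), $g\equiv0$. Thus $s$ is almost surely a function of $Y_{\le0}$.

*Given the past spikes, the future spikes are independent of $s$.* The argument is a version of Pinsker's entropy formula [16] for continuous observations. We use the chain rule for conditional mutual information and its continuity along increasing $\sigma$-fields [20]. Define

$$I_R=I(Y_1;\ell_{1-R}^0\mid X_{\le0}),\qquad R\ge0,$$

which increases to $I_\infty=I(Y_1;\ell_{\le0}\mid X_{\le0})$. By stationarity,

$$I_R\le h+I(X_{R+1};\ell_1^R\mid X_{\le R}).$$

Enlarging $\ell_1^R$ to $\ell_1^n$ and summing gives

$$\sum_{R=0}^{n-1}I_R\le nh+I(X_1^n;\ell_1^n\mid X_{\le0})\le2nh .$$

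Hence $I_\infty\le2h$ is finite, and

$$I(Y_1^n;\ell_{\le0}\mid X_{\le0})=\sum_{R=0}^{n-1}(I_\infty-I_R)=o(n). \tag{9}$$

Since $s$ is a function of $Y_{\le0}$, the left side is at least $I(X_1^n;s\mid X_{\le0})$. Shifting the whole path $s$ does not change the information it contains, so this quantity equals $n\,I(X_1;s\mid X_{\le0})$. By Eq. (9), it vanishes for every $n$. Consequently,

$$\Pr(s\in\cdot\mid X)=\Pr(s\in\cdot\mid X_{\le0}). \tag{10}$$

*The labels can be dropped.* Draw $s'$ from the right side of Eq. (10), using independent randomness. Then $s$ and $s'$ are independent and identically distributed given $X$.

Let $b^+(a;s)$ be the firing time of a neuron released from $v_R$ at time $a$ with the noise held at $+\sigma$. Since $\eta\le\sigma$, every window satisfies $b\ge b^+(a;s)$. The pair $(X,s')$ has the same law as $(X,s)$, so every window also satisfies $b\ge b^+(a;s')$.

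Now consider the window following the $n$th spike after time zero. Condition on $s$, $s'$ and the history up to that spike. The subsequent noise keeps its Markov law, because $s'$ was drawn using only $X_{\le0}$. With positive conditional probability, it equals $+\sigma$ throughout $[a,b^+(a;s)]$, and then $b=b^+(a;s)$. Therefore $b^+(a;s)\ge b^+(a;s')$ almost surely.

The law of $(X,s,s')$ is symmetric in $s$ and $s'$, so the two times are equal. By Eq. (5), $s-s'$ has a zero in $(a,b^+)\subset(a,b)$. This holds for every $n$, and (Z) gives $s=s'$. The distribution in Eq. (10) is thus a point mass, which proves our first main result.

**Theorem 1.** *Assume Eqs. (1)–(3), $\varepsilon>0$ and $\rho(\varepsilon)>2f_c$. Then the entire stimulus is almost surely a measurable function of the spikes fired by one neuron before time zero. In particular, $\mathcal E_1(\varepsilon)=0$.*

By Eq. (6), the theorem applies to all sufficiently small $\varepsilon>0$ whenever $f_c<\rho_0/2$. The stimulus may then be arbitrarily weak compared with the noise.

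## IV. Lower bound on the error

Can the other windows make up for a shortage of quiet ones? Their lengths depend on the stimulus, and the absence of earlier threshold crossings constrains it further. We show that all of this amounts to a finite relative entropy per unit time, which tends to zero with $\varepsilon$.

Observe $N$ started neurons up to an integer time $L$. Put $M=\lfloor WL\rfloor$ and $\xi=(\xi_1,\dots,\xi_M)$. To obtain probability densities, let each window begin at an independent voltage $x$ with the uniform density $\psi_\delta$ on $[v_R-\delta,v_R]$. We will let $\delta\to0$ and then $L\to\infty$, and we write $\overline{\lim}$ for the upper limits in this order.

We give the observer a record $y$ that contains more than the spikes. It lists the release times and, for each completed window:

- the initial noise state $i$;
- the number $m$ of switches;
- all switching times except the last one, $\theta_m$;
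- the end $b$.

Given $s$, the record has a density $\Lambda(s,y)$ with respect to counting and Lebesgue measure. It is a product of transition probabilities for the refractory periods, one survival probability per neuron for the time after its last spike, and one factor per window.

For a quiet window, solve Eq. (5) for the initial voltage $x(b)$. Since $x'(b)=-e^{b-a}u_i(b)$, the factor is

$$q_s=e^{-k_i(b-a)}\,\psi_\delta\big(x(b)\big)\,e^{b-a}|u_i(b)| \tag{11}$$

times the indicator that no earlier crossing occurs.

For $m\ge1$, solve Eq. (5), with initial voltage $x$, for $\theta_m$ instead. The factor is then

$$\varphi_s=\int dx\,\psi_\delta(x)\;\Pi\;\frac{e^{b-\theta_m}|u(b)|}{2\sigma}\;\mathbf 1\{\text{admissible}\}. \tag{12}$$

Here $\Pi\le k^m$, with $k=\max k_\pm$, is the density of the noise path, and $u$ is the slope in the final state. The fraction is $|\partial\theta_m/\partial b|$. Admissible means that a solution $\theta_m$ exists in the correct order and that no earlier crossing occurs. Let $\varphi_0$ be Eq. (12) at $\varepsilon=\delta=0$.

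For small $\beta>0$, we define an unnormalized comparison density $\Lambda_*(s,y)$. We omit the survival probabilities and the indicators accompanying Eq. (11), and we replace $\varphi_s$ by the stimulus-independent factor

$$\varphi_*=(1+\beta)\varphi_0+\beta k^{m-1}e^{-(k+1)(b-a)} . \tag{13}$$

Next, we single out the stimulus directions that the quiet windows do not measure. For $c\in\mathbb R^M$, write $g_c(t)=\sum_jc_j\,{\rm sinc}(Wt-j)$ and set

$$K=\Big\{c:\ \int_a^be^tg_c(t)\,dt=0\ \text{ for every quiet window}\Big\}.$$

This subspace depends only on $y$. If there are $Q$ quiet windows, then $\dim K\ge M-Q$. Let $\zeta$ be the orthogonal projection of $\xi$ onto $K$, and let $G$ be the standard Gaussian law on $K$.

In addition to $y$, reveal $\xi-\zeta$ and all $\xi_j$ with $j\notin\{1,\dots,M\}$. Call the resulting conditional law of $\zeta$ $\pi$, and put $H=\mathbb E\,D(\pi\|G)$, where $D$ is relative entropy.

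Changing $\zeta$ leaves $x(b)$ fixed in every quiet window. Thus $\Lambda_*$ depends on $\zeta$ only through

$$J(\zeta)=\prod_{\rm quiet}|u_i(b)| ,$$

and the conditional law of $\zeta$ under the comparison measure is $\pi_*=JG/\bar J$, with $\bar J=\int J\,dG$. By the chain rule, $\mathbb E\,D(\pi\|\pi_*)$ is at most the relative entropy of the true law of $(s,y)$ with respect to the normalized comparison measure. This gives

$$H\le\underbrace{\mathbb E\ln\frac{\Lambda}{\Lambda_*}}_{A_1}+\underbrace{\ln\mathbb E\!\int\!\Lambda_*(s,y)\,dy}_{A_2}+\underbrace{\mathbb E\ln\frac{J(\zeta)}{\bar J}}_{A_3}. \tag{14}$$

In Appendix B we show that, for all sufficiently small $\beta$,

$$\overline{\lim}\ A_n/L\le C\beta+h_\beta(\varepsilon),\qquad n=1,2,3. \tag{15}$$

The constant $C$ is independent of $\beta$ and $\varepsilon$. The function $h_\beta$ is finite for every $\varepsilon>0$ and tends to zero as $\varepsilon\to0$. Since $H$ does not depend on $\beta$, it follows that

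$$\kappa(\varepsilon):=\overline{\lim}\ \frac{2H}{M}<\infty,\qquad\lim_{\varepsilon\to0}\kappa(\varepsilon)=0 . \tag{16}$$

To convert this into an error bound, we use the variational inequality $D(\pi\|G)\ge\int F\,d\pi-\ln\int e^F dG$ [21]. Let $\hat\xi(y)$ be a bounded estimator, let $\hat\zeta$ be its projection onto $K$, and choose $F=-(\alpha-1)|\zeta-\hat\zeta|^2/2$ with $\alpha>1$. The Gaussian integral is at most $\alpha^{-\dim K/2}$, and $|\zeta-\hat\zeta|\le|\xi-\hat\xi|$. Therefore

$$(\alpha-1)\,\mathbb E|\xi-\hat\xi|^2\ge(M-\mathbb EQ)\ln\alpha-2H . \tag{17}$$

It remains to return to the stationary process with a fixed reset. By martingale convergence and the density of bounded continuous functions in $L^2$, the error $\mathcal E_N$ is approached by bounded continuous functions of the spike times in a finite interval $[-R,R]$. Apply such a decoder around each time $j/W\in[R,L-R]$, and set the remaining $\hat\xi_j$ to zero.

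By (P2), as $\delta\to0$ and then $L\to\infty$, the quantity $\mathbb E|\xi-\hat\xi|^2/M$ tends to the stationary error of this decoder, and $\mathbb EQ/M\to N\rho(\varepsilon)/W$. Equation (17) then yields our second main result.

**Theorem 2.** *Assume Eqs. (1)–(3) and fix $N$. There is a finite function $\kappa(\varepsilon)$, tending to zero as $\varepsilon\to0$, such that for all $\varepsilon>0$ and $\alpha>1$,*

$$\mathcal E_N(\varepsilon)\ge\frac{1}{\alpha-1}\left[\Big(1-\frac{N\rho(\varepsilon)}{2f_c}\Big)\ln\alpha-\kappa(\varepsilon)\right]. \tag{18}$$

*In particular, taking $\alpha$ large shows that $\mathcal E_N(\varepsilon)>0$ whenever $N\rho(\varepsilon)<2f_c$.*

The threshold in Theorem 1 is therefore sharp at every stimulus amplitude.

## V. Reconstruction of weak stimuli

Letting $\varepsilon\to0$ and then $\alpha\to1$ in Eq. (18) gives

$$\liminf_{\varepsilon\to0}\mathcal E_N(\varepsilon)\ge\max\{0,\,1-N\rho_0/W\}. \tag{19}$$

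We now construct decoders that attain this value.

Consider first an ideal sampling problem. Let $\Gamma$ be the set of ends of quiet windows of $N$ unstimulated neurons. It is stationary and independent of $s$. Independent stationary spike trains almost surely have no common points, so its density is $N\rho_0$. Put

$$\bar s(t)=\int_0^Te^{-t'}s(t-t')\,dt',$$

and let $V_A(t)$ be the variance of $s(t)$ given the values of $\bar s$ on a set $A$.

Add to $\Gamma$ a lattice $\Gamma'$ of density $\nu>\max\{0,W-N\rho_0\}$, with an independent uniform shift. By (Z), the samples on $\Gamma\cup\Gamma'$ determine $\bar s$. They also determine $s$: if two paths have the same $\bar s$, their difference $g$ makes $e^tg(t)$ periodic with period $T$, and this function tends to zero as $t\to-\infty$. Hence

$$d_R:=\mathbb E\,V_{\Gamma\cup(\Gamma'\cap[-R,R])}(0)\to0\qquad(R\to\infty).$$

One additional sample lowers the variance at time $t$ by ${\rm Cov}(s(t),U)^2$, where $U$ is the part of the sample orthogonal to the previous ones, normalized to unit variance (or zero if that part vanishes). By Eq. (3), the integral of this reduction over all $t$ is at most $1/W$. Adding the points of $\Gamma'\cap[-R,L+R]$ one at a time and integrating over $[0,L]$ gives

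$$L\,\mathbb EV_\Gamma(0)\le L\,d_R+\frac{\nu(L+2R)+1}{W}.$$

Let $L\to\infty$, then $R\to\infty$, and then decrease $\nu$ to its lower limit. We obtain

$$\mathbb EV_\Gamma(0)\le\max\{0,\,1-N\rho_0/W\}. \tag{20}$$

The stimulated neurons supply these ideal samples in the limit. Select all windows with $|b-a-T|<\sqrt\varepsilon$, and form for each the number

$$z=\frac{\mu+\sigma-v_T}{\varepsilon}\,\big(e^{T-(b-a)}-1\big). \tag{21}$$

For a quiet window in the plus state, Eq. (5) gives exactly $z=\int_a^be^{t-b}s(t)\,dt$. Such a window therefore differs in length from $T$ by $O(\varepsilon)$.

In the coupling (P3), every other window converges to one that is strictly longer than $T$. The list of selected pairs $(b,z)$ with $b\in[-R,R]$ thus converges in probability to the list $(t,\bar s(t))$, $t\in\Gamma\cap[-R,R]$.

The error $\mathbb EV_\Gamma(0)$ is approached by bounded continuous functions of such finite lists. Applying these functions to the pairs $(b,z)$ shows that $\limsup_{\varepsilon\to0}\mathcal E_N\le\mathbb EV_\Gamma(0)$. Together with Eqs. (19) and (20), this proves our third main result.

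**Theorem 3.** *Assume Eqs. (1)–(3). For fixed $N$ and $f_c$,*

$$\lim_{\varepsilon\to0}\mathcal E_N(\varepsilon)=\max\left\{0,\ 1-\frac{N\,r_0\,P_{+|+}(\tau_{\rm ref})}{2f_c}\left(\frac{\mu+\sigma-v_T}{\mu+\sigma-v_R}\right)^{k_+}\right\}. \tag{22}$$

For comparison, linear-response theory predicts that the best linear filter applied to one neuron has error

$$1-\frac{\varepsilon^2}{W^2}\int_{-f_c}^{f_c}\frac{|\chi(f)|^2}{S(f)}\,df,$$

with the susceptibility $\chi$ and spectrum $S$ of Ref. [14]. This recovers a fraction of order $\varepsilon^2$ of the stimulus variance. The optimal decoder recovers a fraction that tends to $\min\{1,\rho_0/W\}$.

As an example, take the slow-switching parameters of Ref. [14]: $\mu=0.8$, $\sigma=2.4$, $v_R=0$, $v_T=1$, $\tau_{\rm ref}=0.1$, $k_+=1$ and $k_-=2$. Then $r_0\approx1.136$, $p\approx0.628$ and $\rho_0\approx0.713$. One neuron encodes a sufficiently weak stimulus exactly if $f_c<\rho_0/2\approx0.357$, or about 18 Hz for a membrane time constant of 20 ms. For the cutoff $f_c=100$ used there, the limit in Eq. (22) is zero precisely when $N\ge281$.

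## VI. Concluding remarks

For an LIF neuron with dichotomous noise in the regime (2), we have found the critical bandwidth for exact reconstruction of a flat band-limited Gaussian stimulus. We have also found the optimal weak-stimulus error for any fixed number of neurons.

For weak stimuli, both quantities can be read off from spontaneous activity. By Eq. (7), the critical cutoff of one neuron is a quarter of the amplitude of the fundamental of the undamped spectral oscillation. The susceptibility does not enter.

The results depend on precise spike timing and on the absence of further noise. Theorem 1 uses an infinitely long record and provides neither an algorithm nor a stability estimate. The decoders of Sec. V use finite records, and Eq. (21) shows that timing errors of size $o(\varepsilon)$ leave their limiting error unchanged.

We have not decided the boundary case $\rho(\varepsilon)=2f_c$. For $N>1$ at fixed amplitude, we have shown that $N\rho(\varepsilon)\ge2f_c$ is necessary for exact reconstruction, but not that the strict inequality is sufficient.

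## Appendix A

*Growth of the stimulus.* The spectral representation shows that $s$ extends to an entire function with $\mathbb E|s(z)|^2\le e^{2\pi W|{\rm Im}\,z|}$. Hence $|s(z)|^2e^{-2\pi W|{\rm Im}\,z|}(1+|z|)^{-3}$ is almost surely integrable over the plane. The mean-value inequality on unit discs gives Eq. (8).

*Loss of memory.* Given $s$, the voltage, noise and refractory clock form a Markov process. Set

$$v_0=\min\{v_R,\mu-\sigma\},\qquad \underline v(t)=v_0-\varepsilon\int_{-\infty}^te^{t'-t}|s(t')|\,dt',$$

$$\gamma_0=\tfrac18\min\{\mu+\sigma-v_T,\ v_T-\mu+\sigma\}.$$

The dynamics preserves $v\ge\underline v$, and we consider only states satisfying this inequality. Fix a large $t_0$, depending only on the neuron and noise parameters. Call an epoch $[t,t+t_0]$ *calm* if $\underline v(t)\ge v_0-1$ and $\varepsilon|s|\le\gamma_0$ throughout it.

An epoch is calm with positive probability, since a centered Gaussian law on a separable Banach space charges every ball around zero. This probability tends to one as $\varepsilon\to0$. The stimulus is ergodic, so there are infinitely many disjoint calm epochs in both time directions. In each of them, a neuron whose noise stays in the plus state fires. Spikes therefore also recur in both directions.

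Consider a calm epoch. With probability bounded below, uniformly in the initial state, the noise is negative throughout $[t+1,t+t_0-1]$. No spike occurs while it is negative. For $t_0$ large, the trajectory continued in the minus state stays within $2\gamma_0$ of $\mu-\sigma$ during the last unit of time.

A single switch at $t+t_0-\vartheta$, with $0<\vartheta<1$, adds $2\sigma(1-e^{-\vartheta})$ to the final voltage. This increment has a density bounded below on $(0,5\gamma_0)$, and increments in that range cause no spike. The final law thus dominates a fixed multiple $\omega>0$ of the uniform law on

$$\{\eta=+\sigma,\quad v-\mu+\sigma\in(2\gamma_0,3\gamma_0)\}.$$

Every calm epoch therefore reduces the total variation distance between two solutions by a factor of at most $1-\omega$.

Starting ever earlier now defines a unique two-sided law given $s$. By uniqueness it is covariant under time shifts, so the joint process is stationary. The convergence in (P2) follows from the same contraction.

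*Property (P1).* Given $s$, the contraction shows that the probability of an event in the future tail does not depend on the present state. By Lévy's zero–one law, this tail is trivial. The forward density of quiet windows, which exists by the ergodic theorem, is thus a shift-invariant function of $s$ and hence constant. The backward density equals the forward one almost surely.

*The rest of (P2).* Fix $s$, let $\varepsilon>0$, and suppose that the beginning $a$ of a window has no atoms. This holds for the first window. Fix a possible end $b$.

If the noise switches in $(a,b)$, then $\int_a^be^t\eta\,dt$ has no atoms, and Eq. (5) has probability zero. If it does not switch, Eq. (5) confines $a$ to the zeros of one of two nonconstant entire functions, which again has probability zero. By induction, no spike time has atoms given $s$.

Spikes therefore avoid the countably many zeros of $u_\pm$, so all crossings are transversal. For $\varepsilon=0$, transversality follows from Eq. (2), and the absence of atoms follows from the uniform release time. Between switches the evolution is deterministic, so the next exponential switching time almost surely misses the ends of windows. A transversal first crossing depends continuously on the initial time, the initial voltage and $\varepsilon$. Induction over the windows completes the proof.

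*Property (P3).* Release a stimulated and an unstimulated neuron at the same uniform time in $[-R',-R'+1]$, with the same noise. By (P2), their spike times in $[-R,R]$ converge to each other as $\varepsilon\to0$.

Given $s$, each neuron can be coupled to its stationary version. Their paths on $[-R,R]$ then differ with overall probability at most

$$(1-\omega)^{\lfloor(R'-R-1)/t_0\rfloor}+o(1)\qquad(\varepsilon\to0).$$

Join these couplings, and let $R$ and $R'-R$ grow sufficiently slowly as $\varepsilon\to0$. The conditional law of the unstimulated process does not depend on $s$, which gives the required independence. For $N$ neurons, perform the construction independently given $s$.

## Appendix B

Here, we prove Eq. (15). Constants $C$ depend only on the neuron and noise parameters, $W$ and $N$. Constants $C_\beta$ may also depend on $\beta$.

Divide $[0,L]$ into cells $[l,l+1]$, and let $s_l^*$ be the maximum of $|s|$ on cell $l$. Each cell contains at most $C$ spikes. For square-summable $c$, Plancherel's theorem gives

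$$\sum_l\max_{[l,l+1]}g_c^2\le2\int(g_c^2+g_c'^2)\,dt\le C|c|^2 . \tag{B1}$$

Thus $\Sigma=\sum_{l=0}^{L-1}s_l^*$ is a Lipschitz function of the Gaussian coefficients, with constant $C\sqrt L$. Its mean is at most $CL$. A $\lambda$-Lipschitz function $F$ of standard Gaussian variables satisfies $\ln\mathbb Ee^F\le\mathbb EF+\lambda^2/2$ [21], so

$$\ln\mathbb Ee^{t\Sigma}\le C(t+t^2)L,\qquad t\ge0. \tag{B2}$$

Choose $0<\gamma\le\gamma_0$, depending on $\beta$, with the following property for small $\delta$: a passage in the plus state during which $\varepsilon|s|\le\gamma$ has $e^{-k_+(b-a)}\le e^{-k_+T}+\beta$. Call a cell *rough* if $\varepsilon s_l^*>\gamma$. The number $B$ of rough cells satisfies

$$B\le\varepsilon\Sigma/\gamma. \tag{B3}$$

On all other cells, $u_+\ge7\gamma_0$ and $u_-\le-7\gamma_0$.

*The term $A_1$.* Survival probabilities and quiet windows contribute at most zero to $\ln(\Lambda/\Lambda_*)$. For any other window, Eqs. (12) and (13) give

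$$\ln\frac{\varphi_s}{\varphi_*}\le\ln\frac{k|u(b)|}{2\sigma\beta}+(k+2)(b-a)\le C_\beta(b-a+\tau_{\rm ref})+\varepsilon|s(b)|. \tag{B4}$$

The function $\varphi_0$ is positive and continuous on the set $O$ of window records that are admissible at $\varepsilon=\delta=0$. This set is open. Indeed, admissibility there requires a final plus state, strictly ordered switching times, and $v<v_T$ at each switch.

Call a window *irregular* unless it is quiet or its record lies in $O$ with $\varphi_s<(1+\beta)\varphi_0$. Only irregular windows contribute positively to $A_1$. By Eq. (B4),

$$A_1\le C_\beta\,\mathbb E\sum_{\rm irregular}(b-a+\tau_{\rm ref})+C\varepsilon L .$$

The sum is at most $N(L+\tau_{\rm ref})$.

Near an actual record, the factor multiplying $\psi_\delta$ in Eq. (12), without its indicator, is continuous in the record, in $x$ and in $\varepsilon$. By (P2), a window that is not irregular at $\delta=0$ is therefore not irregular for small $\delta$. Fatou's lemma and the convergence to stationarity give

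$$\overline{\lim}\ A_1/L\le C_\beta\,p_{\rm irr}(\varepsilon)+C\varepsilon,$$

where $p_{\rm irr}$ is the stationary probability that the interspike interval containing the origin has an irregular window.

In the coupling (P3), the limiting window is either quiet or has its record in $O$. In the first case, the stimulated window is also quiet with probability tending to one. In the second, $\varphi_s/\varphi_0\to1$ in probability. Thus $p_{\rm irr}\to0$ as $\varepsilon\to0$.

*The term $A_2$.* Fix $s$, the beginning $a$ of a window, and its initial state $i$. Put $p_+=e^{-k_+T}$ and $p_-=0$. The total mass of $\varphi_0$ is at most $1-p_i$. Since

$$\sum_{m\ge1}\int_0^\infty\frac{(kt)^{m-1}}{(m-1)!}\,e^{-(k+1)t}\,dt=1,$$

the mass of $\varphi_*$ is at most $1-p_i+2\beta$. Changing variables in Eq. (11) gives

$$\int_a^Lq_s\,db=\int dx\,\psi_\delta(x)\sum_{b\in(a,L]:\ x(b)=x}e^{-k_i(b-a)} .$$

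Let $k'=\min k_\pm$, and consider the first root $b$ in this sum. If $[a,b]$ meets no rough cell, then $i=+$ and the root contributes at most $p_++\beta$. If it meets a rough cell $l$, the root contributes at most $e^{-k'(l-a)}$.

By Rolle's theorem, each later root is separated from its predecessor by a zero of $u_i$. Let $Z_l$ count the zeros of $u_+u_-$ in $[l,l+1)$; this number vanishes unless the cell is rough. The total comparison mass of one window is therefore at most

$$w(a)=1+3\beta+\sum_{l\ge a-1,\ l\ {\rm rough}}(1+Z_l)\,e^{-k'(l-a)} .$$

The beginnings $a_n$ of one neuron's windows are at least $\tau_{\rm ref}$ apart. Put $Z=\sum_lZ_l$. Using $\ln(1+t)\le\sqrt t$ and the subadditivity of the square root,

$$\sum_n\ln w(a_n)\le C\beta L+C\sum_{l\ {\rm rough}}\sqrt{1+Z_l}\le C\beta(L+Z)+CB/\beta .$$

Dividing each window factor by $w(a)$ leaves a kernel of mass at most one. Summing over the possible numbers of windows, we get

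$$\int\Lambda_*\,dy\le(CL)^N\exp\big[C\beta(L+Z)+CB/\beta\big]. \tag{B5}$$

We control $Z$ by Jensen's formula, as is customary for zeros of Gaussian processes [22]. The number $Z_\pm$ of zeros of $u_\pm$ in $[0,L]$ satisfies

$$2^{Z_\pm}\le\max_{|z|\le2L}|u_\pm(z)|\,\big/\,|u_\pm(0)| .$$

By Cauchy's formula on $|z|=4L$, the maximum has mean at most $C(1+\varepsilon)e^{4\pi WL}$. Moreover, $\mathbb E|u_\pm(0)|^{-1/2}<\infty$. The Cauchy–Schwarz inequality gives $\mathbb E\,2^{Z/8}\le c(\varepsilon)e^{\pi WL}$, with $c(\varepsilon)$ independent of $L$.

For $\beta$ below a constant independent of $\varepsilon$, Jensen's inequality then yields $\ln\mathbb Ee^{2C\beta Z}\le C'\beta L+O(1)$. Apply Cauchy–Schwarz to Eq. (B5), and bound the factor containing $B$ by Eqs. (B2) and (B3). The result is

$$\overline{\lim}\ A_2/L\le C\beta+C_\beta(\varepsilon+\varepsilon^2).$$

*The term $A_3$.* Number the quiet windows by $n$. Let $b_n$ be their ends and $u_n>0$ the actual slopes there. Define $e_n\in K$ by $\langle e_n,c\rangle=g_c(b_n)$ for $c\in K$. Then $|e_n|\le1$, Eq. (B1) gives $\sum_n\langle e_n,\zeta\rangle^2\le C|\zeta|^2$, and

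$$J(\zeta')=\prod_n\big|u_n+\varepsilon\langle e_n,\zeta'-\zeta\rangle\big| .$$

Let $U$ have law $G$. Shifting the Gaussian integral by $\lambda\zeta$ and applying Jensen's inequality gives

$$\ln\bar J\ge\mathbb E_U\ln J(\lambda\zeta+U)-\lambda^2|\zeta|^2/2 .$$

Average over an independent normal $\lambda$ with mean zero and variance $\beta$. We obtain

$$\ln\frac{J(\zeta)}{\bar J}\le\frac\beta2|\zeta|^2-\sum_n\mathbb E_{\lambda,U}\ln|\Theta_n| , \tag{B6}$$

where $\Theta_n$ is Gaussian with mean $1-x_n$ and variance $\beta x_n^2+z_n^2$, and

$$x_n=\varepsilon\langle e_n,\zeta\rangle/u_n,\qquad z_n=\varepsilon|e_n|/u_n .$$

For a Gaussian variable $\Theta$, the quantity $\mathbb E\ln|\Theta|$ is a finite continuous function of the mean and standard deviation, except where both vanish. By scaling, $\mathbb E\ln|\Theta|\ge\frac12\ln\mathbb E\Theta^2-C$. In our case $\mathbb E\Theta_n^2\ge\beta/(1+\beta)$, and $\Theta_n=1$ when $x_n=z_n=0$. Consequently,

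$$-\mathbb E_{\lambda,U}\ln|\Theta_n|\le\min\big\{C_\beta,\ \beta+C_\beta(x_n^2+z_n^2)\big\}.$$

Use the first bound when $b_n$ lies in a rough cell. Otherwise $u_n\ge7\gamma_0$, and we use the second. Since $\mathbb E|\zeta|^2\le M$, Eqs. (B3) and (B6) give

$$A_3/L\le C\beta+C_\beta(\varepsilon+\varepsilon^2).$$

This completes the proof of Eq. (15).
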